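\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\agr}{agr}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\obs}{\widetilde{\mathbf r}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Blind Polynomial-Time Robust Chinese Remaindering near the Optimal Dynamic Range Exponent with Large Explicit Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic range of the robust Chinese remainder theorem (CRT) depends on the error level of every remainder. This paper shows that, for suitable large moduli, almost nothing is lost in the exponent when these levels are unknown. For an error vector or error bound vector $\mathbf v$, let $\Omega(\mathbf v)$ be the product of the numbers $1+|v_i|$ with the smallest one omitted. No $L$ moduli of size at most $B$ have dynamic range above $B^L/\Omega(\bt)$ under error bounds $\tau_i<B$. For every $0<\eps<1$, once $\log B$ exceeds a polynomial in $L$ and $1/\eps$, we show that powers of $L$ consecutive integers reach $\lfloor B^{(1-\eps)L}/\Omega(\bt)\rfloor$ simultaneously for all $\bt$ with entries at most $B/4$. For these moduli and range lengths $D\ge B$, we give a randomized decoder that knows neither the sizes nor the locations of the errors and runs in time polynomial in $L$, $1/\eps$, and $\log B$. Whenever the actual error vector $\mathbf e$ satisfies $D\,\Omega(\mathbf e)\le B^{(1-\eps)L}$, it lists $O(L/\eps)$ integers, one of which is as accurate as the best remainder. If the errors are independent and uniform within unknown bounds $\bt$, and $D\,\Omega(\bt)\le B^{(1-2\eps)L}$, it selects a single answer that with high probability has the correct folding integer for every remainder with error at most $B/4$. Both exponents are optimal up to the terms in $\eps$. The required moduli are far larger than those used in practice.
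\end{abstract}

\section{Introduction}

The Chinese remainder theorem (CRT) represents a large integer by its remainders modulo several smaller ones. When the remainders are measured, as in phase unwrapping or modulo sampling, all of them may be inaccurate. Robust CRT then aims at the folding integers, which locate the unknown integer up to the measurement error \cite{XW07,WX10,XXW14}. The length of the longest interval on which this is possible is the \emph{dynamic range}.

The early methods draw their robustness from common factors of the moduli \cite{XW07,WX10,XXW14}, and the choice of moduli with one common factor is studied in \cite{YGLH25}. Robustness can also be bought by shortening the range. For a common error bound, this tradeoff was determined in \cite{XXH17} for two moduli and in \cite{XHYX17} for any number. Shparlinski and Steinfeld \cite{SS04} gave a polynomial-time lattice decoder for random prime moduli and a common error bound.

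Chinese remainder codes treat the opposite situation, in which some remainders are exact and the others are arbitrary. They have polynomial-time list decoders \cite{GRS00,GSS00}. A combination of a few arbitrary errors with uniformly small ones is considered in \cite{XX15}.

Recently, Guo and Xia \cite{GX26} allowed every remainder its own error bound. For given moduli, they characterized the dynamic range $D(\bt)$ under an error bound vector $\bt$ by a finite minimization. Their examples show that it changes irregularly with $\bt$. Their decoder takes $\bt$ as an input and enumerates tuples of possible true remainders. They close by pointing to the selection of moduli for channels of unequal quality.

Moduli are normally fixed before the quality of the channels is known, and the receiver may never learn it. This raises two questions. Can one set of moduli be nearly best possible for all error bound vectors together? If so, can an efficient decoder reach that performance without being told how large the errors are or where the large ones lie? We call such a decoder \emph{blind}. Guessing the error levels does not give an efficient one, since two possible levels for each of $L$ remainders already make $2^L$ cases.

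This paper answers both questions affirmatively at the level of the exponent, for sufficiently large moduli. The relevant measure of an error vector $\mathbf e$ is the product $\Omega(\mathbf e)$ of all the numbers $1+|e_i|$ except the smallest. For moduli at most $B$ and error bounds below $B$, counting gives $D(\bt)\le B^L/\Omega(\bt)$ (Theorem~\ref{thm:upper}). We take
\[
m_i=(b+i)^d,\qquad i=1,\ldots,L,
\]
where $b$ and $d$ depend only on $L$, $B$, and an accuracy $\eps$. We assume $B\ge B_0$, where $\log B_0=O(L^{11}\eps^{-8}\log(L/\eps))$. These moduli have
\[
D(\bt)\ge\lfloor B^{(1-\eps)L}/\Omega(\bt)\rfloor
\]
for every $\bt$ with entries at most $B/4$, with a deterministic polynomial-time decoder when $\bt$ is known (Theorem~\ref{thm:known}).

The main result, Theorem~\ref{thm:list}, is a randomized blind list decoder for the same moduli. For a range length $D\ge m_1$, it succeeds whenever
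\[
\log D+\log\Omega(\mathbf e)\le(1-\eps)L\log B.
\]
Thus each error costs only its own number of bits, and the smallest error costs nothing. Small errors, arbitrary errors, and all sizes in between are covered by this one condition. The running time is polynomial jointly in $L$, $1/\eps$, and $\log B$. Theorem~\ref{thm:single} reduces the list to a single answer. For worst-case errors this essentially doubles their cost. For independent errors spread over unknown intervals, it only doubles $\eps$. We know of no earlier polynomial-time decoder that approaches the counting bound for errors of arbitrary unknown sizes.

The proof has two new steps. The first converts noisy integer remainders into remainders of a rational polynomial, without carries, so that an error with few digits becomes an error of low degree. It multiplies the observation by an integer found by simultaneous Diophantine approximation \cite{LLL82}, a device also used against knapsack cryptosystems \cite{Lag83}. The second is an inequality for the \emph{degrees} of the remainders of a space of polynomials. It is modeled on the Wronskian bounds for orders of vanishing in \cite{BM86,GK16}. With it, we can adapt the differential equation method for multiplicity codes \cite{GW13,Kop15}, the list size argument of Chen and Zhang \cite{CZ24}, and the pruning procedure of Ashvinkumar, Habib, and Srivastava \cite{AHS25}. These three tools were developed for Hamming errors.

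Section~\ref{s2} fixes the model. Section~\ref{s3} constructs the moduli and bounds their dynamic range. Section~\ref{s4} develops the blind decoder. Section~\ref{s5} compares special cases with earlier work, and Section~\ref{s6} concludes.

\emph{Notation:} We write $[a,b]_{\Z}$ for the integers from $a$ to $b$, $[x]$ for an integer nearest to $x$, and $x_+=\max\{x,0\}$. The all-one vector is $\mathbf 1$. The vector $\mathbf u\vee\mathbf v$ has entries $\max\{|u_i|,|v_i|\}$. The \emph{length} of a polynomial is $\len f=1+\deg f$, with $\len0=0$.

\section{Problem Setup}\label{s2}

We use the discrete model of \cite{GX26}. Let $L\ge2$, and let $m_1,\ldots,m_L$ be positive integers not exceeding an integer $B$. An unknown $N\in[0,D-1]_{\Z}$ is written as
\[
N=n_im_i+r_i,\qquad 0\le r_i<m_i,
\]
with \emph{folding integers} $n_i$. The \emph{observation} $\obs$ has entries
\begin{equation}\label{eq:model}
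\widetilde r_i=r_i+e_i\in[0,m_i-1]_{\Z}.
\end{equation}
An integer vector $\mathbf e$ is \emph{bounded by} $\bt\in\Z_{\ge0}^L$ if $|e_i|\le\tau_i$ for all $i$. The dynamic range $D(\bt)$ is the largest $D$ for which the observation determines all folding integers whenever $\mathbf e$ is bounded by $\bt$.

\begin{defn}[Weight]
The weight of $\mathbf v\in\Z^L$ is
\[
\Omega(\mathbf v)=\frac{\prod_{i}(1+|v_i|)}{\min_i(1+|v_i|)}
=\max_j\prod_{i\ne j}(1+|v_i|).
\]
\end{defn}

The second expression shows that $\Omega$ is nondecreasing in each $|v_i|$ and that
\begin{equation}\label{eq:submult}
\Omega(\mathbf u\vee\mathbf v)\le\Omega(\mathbf u)\,\Omega(\mathbf v).
\end{equation}

\begin{defn}[Explanation]
A pair $(x,\mathbf u)\in\Z\times\Z^L$ is an explanation of $\obs$ if $\widetilde r_i\equiv x+u_i\pmod{m_i}$ for all $i$.
\end{defn}

The true pair $(N,\mathbf e)$ is an explanation. Statements about explanations also cover errors that wrap around a modulus.

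\begin{defn}[Spread errors]
Random errors in \eqref{eq:model} are $\bt$-spread if, given $N$, they are independent, they are bounded by $\bt$, and $e_i$ takes no value with probability above $1/(1+\tau_i)$.
\end{defn}

This forces $\tau_i<m_i$. Conversely, if $\tau_i<m_i$ for all $i$, then independent errors, each uniform on the values allowed by \eqref{eq:model} and $|e_i|\le\tau_i$, are $\bt$-spread. The case $\tau_i=m_i-1$ is a remainder replaced by pure noise.

\section{Dynamic Range--Robustness Tradeoff of Universal Moduli}\label{s3}

We first bound what any moduli can achieve. We then construct moduli that approach the bound for all error bound vectors with entries at most $B/4$.

\subsection{Upper Bound for Arbitrary Moduli}

The following packing argument applies even if the moduli and the decoder are chosen with knowledge of $\bt$.

\begin{thm}\label{thm:upper}
Let $m_1,\ldots,m_L\le B$ be arbitrary, let $\bt\in[0,B-1]_{\Z}^L$, and let $\tau_j=\min_i\tau_i$.

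(i) For every $D\ge1$, some observation is produced by at least $D\,\Omega(\bt)/B^L$ multiples of $m_j$ in $[0,D-1]_{\Z}$, each with an error vector bounded by $\bt$ and with $e_j=0$. In particular,
\[
D(\bt)\le B^L/\Omega(\bt).
\]

(ii) If $N$ is uniform on $[0,D-1]_{\Z}$ and the errors are $\bt$-spread, no decoder finds $n_j$ with probability above $2B^L/(D\,\Omega(\bt))$.
\end{thm}

\begin{proof}
(i) For $i\ne j$, cut $[0,B-1]_{\Z}$ into $c_i=\lceil B/(2\tau_i+1)\rceil$ intervals of at most $2\tau_i+1$ integers. Then $c_i(1+\tau_i)\le B$. This is clear for $c_i=1$, and for $c_i\ge2$ it follows from $B\ge(c_i-1)(2\tau_i+1)+1$.

The range contains at least $D/B$ multiples of $m_j$. Classify them by the intervals containing their other remainders. There are at most $B^{L-1}/\Omega(\bt)$ classes, so one class has the required size. Put $\widetilde r_j=0$. For $i\ne j$, let $\widetilde r_i$ be the rounded midpoint of the smallest and largest $i$-th remainders in the class. Every member of the class can produce this observation, and the members have distinct values of $n_j$.

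(ii) It suffices to treat deterministic decoders. There are at most $B^L$ observations. For each of them, at most $2\tau_j+1$ values of $N$ are compatible with $\widetilde r_j$ and with the decoder's value of $n_j$. Each pair $(N,\obs)$ has probability at most $1/(D\prod_i(1+\tau_i))$. Multiplying these three bounds proves the claim.
\end{proof}

\subsection{Construction of the Moduli}

Fix $0<\eps<1$, and set
\begin{equation}\label{eq:param}
\begin{gathered}
\kappa=\lceil3/\eps\rceil,\qquad h=\kappa L,\qquad d=h^2,\\
\nu=dL,\qquad \sigma=\nu/\kappa=hL^2.
\end{gathered}
\end{equation}
Thus $\kappa\ge4$, $\nu\ge128$, and $\sigma\ge16L$. Assume that $B\ge B_0=\nu^{4\nu^3d}$, and define
\begin{equation}\label{eq:moduli}
b=\lfloor B^{1/d}\rfloor-L,\qquad a_i=b+i,\qquad m_i=a_i^{\,d}.
\end{equation}
\emph{These moduli and this assumption on $B$ are in force from now on.} An observation consists of $\nu$ digits, and $\sigma$ is the unit in which we count the digits given up. Since $L,1/\eps\le\nu\le\log_2B$, ``polynomial time'' will mean $(\log B)^{O(1)}$ bit operations with an absolute exponent.

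Write $K=B^{(1-\eps)L}$. We have $b\ge\nu^{3\nu^3}$, and therefore $B^L<(b+L+1)^\nu\le\frac43b^\nu$. Together with $\eps\nu\ge3\sigma$, this gives
\begin{equation}\label{eq:sizes}
\tfrac34B\le b^d<m_1<\cdots<m_L\le B,\quad K\le b^{\nu-3\sigma+1}.
\end{equation}

We record two consequences. First, let $D\ge m_1$ and $D\,\Omega(\mathbf v)\le K$. Then
\[
(1+\min_i|v_i|)^{L-1}\le b^{\nu-d-3\sigma+1}\le b^{(d-1)(L-1)},
\]
so that
\begin{equation}\label{eq:smallmin}
\min_i|v_i|<b^{d-1}<m_1/12.
\end{equation}
Second, $x-\widetilde r_i=n_im_i+(x-N)-e_i$ and $B/4<m_1/3$. Hence
\begin{equation}\label{eq:round}
|x-N|<\frac{m_1}{6},\ \ |e_i|\le\frac B4
\ \Longrightarrow\ \Big[\frac{x-\widetilde r_i}{m_i}\Big]=n_i.
\end{equation}

\subsection{Degrees of Polynomial Remainders}

Put $z_i=z+i\in\Q[z]$, so that $m_i$ is the value of $z_i^d$ at $z=b$. The next lemma says that polynomials of low degree cannot have many short remainders modulo powers of the $z_i$.

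Recall that the Wronskian $\det(f_c^{(a-1)})_{1\le a,c\le\ell}$ of linearly independent $f_1,\ldots,f_\ell\in\Q[z]$ is nonzero. A change of basis of their span multiplies it by a nonzero constant.

\begin{lemma}\label{lem:wronskian}
Let $p,k,t\ge1$ and $1\le j\le L$. Let $U\subset\Q[z]$ be a $t$-dimensional space of multiples of $z_j^p$, all of length at most $k$. Put
\[
U_{i,s}=\{f\in U:\len(f\bmod z_i^p)\le s\}.
\]
Then
\begin{equation}\label{eq:design}
\sum_{i=1}^L\sum_{s=0}^{p-1}\dim U_{i,s}\le t(k+tL^2).
\end{equation}
In particular, a nonzero multiple $f$ of $z_j^p$ of length at most $k$ satisfies
\begin{equation}\label{eq:distance}
\sum_{i=1}^L\big(p-\len(f\bmod z_i^p)\big)\le k+L^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be the span of all remainders $f\bmod z_i^p$ with $f\in U$ and $1\le i\le L$. Elements of $E$ have degree below $p$, and nonzero elements of $U$ do not. Thus $U\cap E=\{0\}$. The remainders for $i=j$ vanish, so $U\oplus E$ has dimension $\ell\le tL$. Let $W$ be the Wronskian of a basis of $U\oplus E$. We estimate its degree from both sides.

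Fix $i$. The map $f\mapsto f-(f\bmod z_i^p)$ is injective on $U$. Hence $U\oplus E$ has a basis containing $t$ multiples of $z_i^p$. All entries in the corresponding $t$ columns of the Wronskian matrix are divisible by $z_i^{(p-\ell)_+}$. Since the $z_i$ are pairwise co-prime,
\[
\deg W\ge Lt(p-\ell).
\]

Next, for each $i$, choose a basis of $U$ that contains a basis of every space in the chain $U_{i,0}\subseteq\cdots\subseteq U_{i,p-1}$. Exactly $t-\dim U_{i,s}$ of its elements have an $i$-th remainder of length above $s$. Their $i$-th remainders therefore have total length $\sum_{s=0}^{p-1}(t-\dim U_{i,s})$. Taken over all $i$, these remainders span $E$. Select a basis of $E$ among them and add a basis of $U$. The degree of a Wronskian is at most the total length of the polynomials forming it. If $S$ is the left side of \eqref{eq:design}, we obtain
\[
\deg W\le tk+Ltp-S.
\]
The two estimates give $S\le tk+Lt\ell\le t(k+tL^2)$. The case $t=1$ is \eqref{eq:distance}.
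\end{proof}

\subsection{From Integer Remainders to Polynomial Remainders}

Let $m_1\le D\le K$, and define
\begin{equation}\label{eq:ks}
k=\lceil\log_bD\rceil+2,\qquad s(\tau)=\lceil\log_b(1+\tau)\rceil+2.
\end{equation}
If $D\,\Omega(\bt)\le K$ and $\tau_j=\min_i\tau_i$, then \eqref{eq:sizes} gives
\begin{equation}\label{eq:budget}
k+\sum_{i\ne j}s(\tau_i)\le\nu-3\sigma+1+3L\le\nu-2\sigma.
\end{equation}
Taking $\bt=\mathbf 0$ and using $D>b^d$, we also have $d+3\le k\le\nu-2\sigma$. Write $\rho_if=f\bmod z_i^d$, and let
\[
V_j=\operatorname{span}_{\Q}\{z_j^{\,l}:d\le l<k\}.
\]

Reading digits as coefficients turns integers into polynomials. This does not commute with taking remainders, because carries can alter every digit. The next lemma removes the carries. It first multiplies the observation by an integer that makes all its digits much smaller than the base.

We use the following result \cite[Prop.~1.39]{LLL82}. Given rationals $\theta_1,\ldots,\theta_\nu$ and a rational $0<\eta<1$, a deterministic polynomial-time algorithm finds integers $q,p_1,\ldots,p_\nu$ with
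\begin{equation}\label{eq:lll}
|q\theta_l-p_l|\le\eta\ \text{ for all }l,\quad
1\le q\le2^{\nu(\nu+1)/4}\eta^{-\nu}.
\end{equation}

\begin{lemma}\label{lem:carry}
From $\obs$ and an index $j$, one can compute in deterministic polynomial time an integer $q\ge1$ and polynomials $y_1,\ldots,y_L\in\Z[z]$ of length at most $d$, with $y_j=0$, that have the following property.

Suppose that $D\ge m_1$, $D\,\Omega(\bt)\le K$, and $\tau_j=\min_i\tau_i$. Let $(x,\mathbf u)$ be an explanation with $0\le x<D$ and $\mathbf u$ bounded by $\bt$. Then some $f\in V_j$ satisfies
\begin{gather}
\len(y_i-\rho_if)\le s(\tau_i)\qquad(i\ne j),\label{eq:close}\\
\widetilde r_j+f(b)/q=x+u_j.\label{eq:value}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: small digits.} Let $w_i=\widetilde r_i-\widetilde r_j$, $H=\nu^{2\nu^2}$, and $\eta=1/(8H)$. Apply \eqref{eq:lll} to the $\nu$ numbers $w_i/a_i^s$ with $1\le i\le L$ and $1\le s\le d$. We obtain
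\[
q\le2^{\nu(\nu+1)/4}\,8^\nu\,\nu^{2\nu^3}\le b/2
\]
and integers $R_{i,s}\equiv qw_i\pmod{a_i^s}$ with $|R_{i,s}|\le\eta a_i^s$. Put $R_{i,0}=0$ and
\[
y_i=\sum_{s=0}^{d-1}\frac{R_{i,s+1}-R_{i,s}}{a_i^s}\,z_i^s.
\]
The displayed coefficients are integers of absolute value at most $\eta(a_i+1)\le b/(4H)$. Moreover, $y_i(b)=R_{i,d}\equiv qw_i\pmod{m_i}$. Since $w_j=0$, all $R_{j,s}$ vanish, and $y_j=0$. This completes the computation. The remaining steps prove that $f$ exists.

\emph{Step 2: a subspace with small equations.} Identify the $\Q[z]$-module $\bigoplus_i\Q[z]/(z_i^d)$ with $\Q^\nu$, using the basis $1,z_i,\ldots,z_i^{d-1}$ in the $i$-th summand. Let $\|\cdot\|$ be the maximum norm. Write $y=(y_i)_i$ and $\Phi(f)=(\rho_if)_i$. Put
\[
V'=\operatorname{span}_{\Q}\{z_j^{\,l}:d\le l<k-1\}.
\]
Let $s_j'=0$, and let $s_i'=\min\{s(\tau_i)-1,d\}$ for $i\ne j$. Let $\mathcal G$ be the space of tuples $(G_i)_i$ with $\len G_i\le s_i'$, and set
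\[
\mathcal W=\Phi(V')+\mathcal G.
\]

Expanding $z_j^{\,l}=(z_i+j-i)^l$ shows that $\|\Phi(z_j^{\,l})\|\le L^\nu$ for $l\le\nu$. Thus $\mathcal W$ has a basis of integer vectors of norm at most $L^\nu$. By Cramer's rule, $\mathcal W^\perp$ is spanned by vectors whose nonzero entries are, up to sign, minors of this basis. Each such $\xi\in\Z^\nu$ satisfies
\begin{equation}\label{eq:checks}
\sum_l|\xi_l|\le\nu\cdot\nu!\,L^{\nu^2}\le H.
\end{equation}

\emph{Step 3: the carries.} Put $X=x+u_j-\widetilde r_j$ and $v_i=u_i-u_j$. Then $m_j$ divides $X$, and $w_i\equiv X+v_i\pmod{m_i}$. By \eqref{eq:sizes} and \eqref{eq:smallmin}, $|X|<2D$. Also $|v_i|\le2\tau_i$. Hence
\[
q|X|<b^{k-1},\qquad q|v_i|<b^{s(\tau_i)-1}.
\]
Expand $q|X|$ in base $a_j$, attach the sign of $X$, and replace $a_j$ by $z_j$. This gives $F\in V'\cap\Z[z]$ with $F(b)=qX$. In the same way, the lowest $s_i'$ digits of $q|v_i|$ in base $a_i$ give an integer vector $G\in\mathcal G$ with $G_i(b)\equiv qv_i\pmod{m_i}$. All these digits are below $2b$.

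The integer vector $Z=y-\Phi(F)-G$ therefore satisfies
\[
\|Z\|\le3b\nu L^\nu,\qquad Z_i(b)\equiv0\pmod{a_i^d}.
\]
Because of this congruence, the numbers
\[
c_{i,s}=-a_i^{-s-1}\sum_{l=0}^{s}Z_{i,l}\,a_i^l,\qquad0\le s<d,
\]
are integers. They form a vector $c$ with $\|c\|\le\|Z\|/b\le3\nu L^\nu$. With $c_{i,-1}=0$, we have $Z_{i,s}=c_{i,s-1}-a_ic_{i,s}$. Since $z_i-a_i=z-b$ for every $i$, this says that
\begin{equation}\label{eq:carry}
y=\Phi(F)+G+(z-b)c
\end{equation}
in the module.

\emph{Step 4: the carries lie in $\mathcal W$.} From $z=z_i-i$ we get $\|zc\|\le(L+1)\|c\|$. Take the inner product of \eqref{eq:carry} with a vector $\xi\in\mathcal W^\perp$ from \eqref{eq:checks}. It follows that
\[
\begin{aligned}
b\,|\langle\xi,c\rangle|&=|\langle\xi,zc-y\rangle|\\
&\le3(L+1)\nu L^\nu H+b/4<b.
\end{aligned}
\]
The integer $\langle\xi,c\rangle$ must be zero. These vectors $\xi$ span $\mathcal W^\perp$, so $c=\Phi(F')+G'$ for some $F'\in V'$ and $G'\in\mathcal G$.

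Set $f=F+(z-b)F'\in V_j$. Then $f(b)=qX$, which is \eqref{eq:value}. By \eqref{eq:carry},
\[
y-\Phi(f)=G+(z-b)G'.
\]
Its $i$-th component has length at most $s_i'+1\le s(\tau_i)$, which is \eqref{eq:close}.
\end{proof}

\subsection{Dynamic Range for a Given Error Bound}

\begin{thm}[One set of moduli for all error bound vectors]\label{thm:known}
Let $B\ge B_0$, and use the moduli \eqref{eq:moduli}.

(i) Suppose that $D\ge m_1$, $D\,\Omega(\bt)\le K$, and $\tau_j=\min_i\tau_i$. Then $x+u_j$ has the same value for all explanations $(x,\mathbf u)$ of $\obs$ with $0\le x<D$ and $\mathbf u$ bounded by $\bt$. If one exists, this value is computable from $\obs$, $D$, $\bt$, and $j$ in deterministic polynomial time.

(ii) Every $\bt\in\Z_{\ge0}^L$ with entries at most $B/4$ satisfies
\[
\Big\lfloor\frac{B^{(1-\eps)L}}{\Omega(\bt)}\Big\rfloor\le D(\bt)\le\frac{B^L}{\Omega(\bt)}.
\]
For range lengths up to the left side, the folding integers are computable from $\obs$ and $\bt$ in deterministic polynomial time.
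\end{thm}

\begin{proof}
(i) Compute $q$ and the $y_i$ by Lemma~\ref{lem:carry}. Conditions \eqref{eq:close} form a rational linear system for $f\in V_j$ of polynomial size. The difference $g$ of two solutions has $\rho_jg=0$ and $\len\rho_ig\le s(\tau_i)$ for $i\ne j$. By \eqref{eq:budget},
\[
\sum_i(d-\len\rho_ig)\ge k+2\sigma>k+L^2.
\]
Thus $g=0$ by \eqref{eq:distance}. Every explanation in the statement therefore leads to the same $f$, which Gaussian elimination finds. Equation \eqref{eq:value} then gives $x+u_j$.

(ii) The upper bound is Theorem~\ref{thm:upper}. Let $D=\lfloor K/\Omega(\bt)\rfloor$. If $D<m_1$, all folding integers in the range are zero. Otherwise, part (i) yields $N+e_j$, and \eqref{eq:smallmin} gives $|e_j|<m_1/12$. Now \eqref{eq:round} yields every $n_i$.
\end{proof}

\begin{remark}
Part (ii) needs some restriction on the individual bounds. If $\tau_i\ge m_i/2$ for one $i$ and all other bounds are positive, then $m_i-1$ and $m_i$ can produce the same observation, so $D(\bt)\le m_i$. These two integers are adjacent, and the ambiguity does no harm to an estimate of $N$. For this reason, part (i) and Theorem~\ref{thm:list} need no such restriction.
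\end{remark}

\section{Blind Decoding Algorithm}\label{s4}

The computation in Lemma~\ref{lem:carry} does not involve $\bt$. It remains to solve \eqref{eq:close} when only a bound on the sum of the right sides is known.

\subsection{Decoding Polynomials with Errors of Unknown Degrees}

Fix $j$ and polynomials $y_i$ of length at most $d$ with $y_j=0$. A \emph{test} is a pair $\pi=(i,s)$ with $1\le i\le L$ and $0\le s<d$. There are $\nu$ tests. The polynomials that pass $\pi$ form the set
\[
P_\pi=\{f\in V_j:\len(y_i-\rho_if)\le s\},
\]
which is empty or an affine space. The number of tests passed by $f$ is
\[
\agr(f)=\nu-\sum_{i\ne j}\len(y_i-\rho_if).
\]
By \eqref{eq:budget}, every polynomial supplied by Lemma~\ref{lem:carry} belongs to
\[
\mathcal S_j=\{f\in V_j:\agr(f)\ge k+2\sigma\}.
\]

As in \cite{GW13,Kop15}, we look for a differential equation satisfied by the whole list. Here the coefficients of the equation must have degree much smaller than $d$, so that a short error stays short when the operator is applied to it. We compensate by taking a large order.

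\begin{lemma}\label{lem:interp}
By solving two rational linear systems, one obtains a linear space $U_0\subseteq V_j$ of dimension at most $h$ that contains $\mathcal S_j$.
\end{lemma}

\begin{proof}
Find a nonzero operator
\[
\Gamma=\sum_{l=0}^{h}\gamma_l(z)\,\partial_z^{\,l},\qquad\deg\gamma_l\le hL,
\]
such that $z_i^{d-h}$ divides $\Gamma y_i$ for all $i$. It exists because there are $(h+1)(hL+1)>\nu$ unknowns and fewer than $\nu$ homogeneous equations. Let $U_0=V_j\cap\ker\Gamma$. The Wronskian of any $h+1$ elements of $U_0$ vanishes, so $\dim U_0\le h$.

Let $f\in\mathcal S_j$, and put $E_i=y_i-\rho_if$. The operator maps multiples of $z_i^d$ to multiples of $z_i^{d-h}$. Therefore $z_j^{d-h}$ divides $\Gamma f$, and $\Gamma f\equiv-\Gamma E_i\pmod{z_i^{d-h}}$. Consequently,
\[
\len(\Gamma f\bmod z_i^{d-h})\le\len E_i+hL\qquad(i\ne j).
\]
Also $\len\Gamma f\le k+hL$. If $\Gamma f\ne0$, then \eqref{eq:distance} with $p=d-h$ gives
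\[
\agr(f)-hL-(L-1)hL\le k+hL+L^2.
\]
This means $\agr(f)\le k+\sigma+hL+L^2<k+2\sigma$, a contradiction. Hence $f\in U_0$.
\end{proof}

Put $k'=k+\sigma$. For a subspace $U\subseteq U_0$ and a test $\pi=(i,s)$, let $U_\pi=\{f\in U:\len\rho_if\le s\}$. Since $L^2\dim U\le\sigma$, Lemma~\ref{lem:wronskian} with $p=d$ gives
\begin{equation}\label{eq:subspace}
\sum_\pi\dim U_\pi\le k'\dim U.
\end{equation}
This is the inequality needed by the arguments of \cite{CZ24} and \cite{AHS25}. We give them in our setting as parts (i) and (ii) below.

\begin{lemma}\label{lem:prune}
(i) The set $\mathcal S_j$ has at most $\kappa$ elements.

(ii) There is a randomized procedure, consisting of at most $h$ rounds of linear algebra, that returns each $f\in\mathcal S_j$ with probability at least $1/(\kappa h+1)$.
\end{lemma}

\begin{proof}
(i) We show by induction on $|S|$ that every finite nonempty $S\subseteq U_0$ satisfies
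\begin{equation}\label{eq:excess}
\sum_\pi(|S\cap P_\pi|-1)_+\le(|S|-1)k'.
\end{equation}
This is trivial for $|S|=1$. Otherwise, let the affine span of $S$ have direction space $U$ and dimension $t\ge1$. Choose an affine basis $f_0,\ldots,f_t$ of it in $S$. Let $S_a$ consist of the points of $S$ that lie in the affine span of $f_0,\ldots,f_a$ but not in that of $f_0,\ldots,f_{a-1}$.

The sets $S_0,\ldots,S_t$ are nonempty and partition $S$. Points taken from different parts are affinely independent. Thus $P_\pi$ meets at most $\dim U_\pi+1$ parts, and
\[
(|S\cap P_\pi|-1)_+\le\dim U_\pi+\sum_{a=0}^t(|S_a\cap P_\pi|-1)_+.
\]
Sum over $\pi$. By \eqref{eq:subspace} and induction, the total is at most $tk'+(|S|-t-1)k'$, which proves \eqref{eq:excess}.

For $S\subseteq\mathcal S_j$, we conclude that
\[
|S|(k'+\sigma)\le\sum_\pi|S\cap P_\pi|\le\nu+(|S|-1)k'.
\]
Hence $|S|\le\nu/\sigma=\kappa$.

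(ii) Start with the affine space $A=U_0$. If $A$ is a point, return it, and if $A$ is empty, stop. Otherwise, let $U$ be its direction space, $t=\dim U\ge1$, and $t_\pi=\dim U_\pi$. Call $\pi$ \emph{useful} if $t_\pi<t$. By \eqref{eq:subspace}, the number $I$ of other tests is at most $k'<\nu$. Draw a useful test with probability proportional to $\kappa t_\pi+1$, replace $A$ by $A\cap P_\pi$, and repeat. The dimension drops in each round.

We claim that a given $f\in\mathcal S_j\cap A$ is returned with probability at least $1/(\kappa t+1)$. This is clear for $t=0$. For $t\ge1$, inequality \eqref{eq:subspace} and $\nu=\kappa\sigma$ bound the total weight of the useful tests by
\[
\Sigma\le\kappa t(k'-I)+\nu\le\kappa t(k'+\sigma-I).
\]
The polynomial $f$ passes at least $k'+\sigma-I$ useful tests. Each of them is drawn with probability $(\kappa t_\pi+1)/\Sigma$ and leaves a space of dimension $t_\pi$ containing $f$. By induction, each contributes at least $1/\Sigma$ to the probability of returning $f$. The total is at least $1/(\kappa t)$, which proves the claim.
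\end{proof}

\subsection{List Decoding of the Unknown Integer}

For an integer $x$, let $\mathbf u(x)$ be the vector whose $i$-th entry is a residue of $\widetilde r_i-x$ modulo $m_i$ of least absolute value. Then $(x,\mathbf u(x))$ is an explanation. Algorithm~\ref{alg} collects the steps above. Its last two lines are analyzed in the next subsection.

\begin{algorithm}[t]
\caption{Blind decoding for the moduli \eqref{eq:moduli}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observation $\obs$, range length $m_1\le D\le K$, and failure probability $0<\delta<1$.
\ENSURE A list $\mathcal L$ and estimates $\widehat n_1,\ldots,\widehat n_L$.
\STATE Set $\mathcal L=\emptyset$.
\FOR{$j=1,\ldots,L$}
\STATE Compute $q,y_1,\ldots,y_L$ by Lemma~\ref{lem:carry}.
\STATE Compute $U_0$ by Lemma~\ref{lem:interp}.
\STATE Run the procedure of Lemma~\ref{lem:prune} independently $(\kappa h+1)\lceil\ln(\kappa L/\delta)\rceil$ times.
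\STATE For each returned $f$ with $\agr(f)\ge k+2\sigma$, add $\widetilde r_j+f(b)/q$ to $\mathcal L$ if it is an integer.
\ENDFOR
\STATE Choose $\widehat x\in\mathcal L\cap[0,2D-1]_{\Z}$ minimizing $\Omega(\mathbf u(\widehat x))$. If there is none, set $\widehat x=0$.
\STATE Return $\mathcal L$ and $\widehat n_i=[(\widehat x-\widetilde r_i)/m_i]$, $i=1,\ldots,L$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Blind list decoding]\label{thm:list}
Let $B\ge B_0$, use the moduli \eqref{eq:moduli}, and let $m_1\le D\le K$. For every observation, Algorithm~\ref{alg} runs in time polynomial in $\log B$ and $\log(1/\delta)$, and $|\mathcal L|\le\lceil3/\eps\rceil L$. With probability at least $1-\delta$, the following holds for all explanations $(x,\mathbf u)$ with
\[
0\le x<D,\qquad D\,\Omega(\mathbf u)\le B^{(1-\eps)L}:
\]
the list contains $x+u_j$ for each $j$ minimizing $|u_j|$. In particular, if $D\,\Omega(\mathbf e)\le B^{(1-\eps)L}$, it then contains an integer at distance $\min_i|e_i|$ from $N$.
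\end{thm}

\begin{proof}
The size bound follows from Lemma~\ref{lem:prune}(i). By Lemma~\ref{lem:prune}(ii), a given element of a given $\mathcal S_j$ is missed with probability at most $\delta/(\kappa L)$. Thus all the sets $\mathcal S_j$ are found completely with probability at least $1-\delta$.

Assume this, and take $(x,\mathbf u)$ and $j$ as in the statement. Apply Lemma~\ref{lem:carry} with $\tau_i=|u_i|$. The resulting $f$ lies in $\mathcal S_j$ by \eqref{eq:budget}, so $x+u_j\in\mathcal L$ by \eqref{eq:value}.

For the running time, the $y_i$ have polynomial bit size, and hence so does the operator $\Gamma$ found by Gaussian elimination. Every space met in the pruning is defined by the equations of $U_0$ together with those of at most $h$ tests, or their homogeneous parts. All these systems have polynomial bit size.
\end{proof}

The condition on the weight is optimal up to $\eps$. Suppose that $D\,\Omega(\bt)\ge B^{(1+\eps)L}$ for some $\bt\in[0,B-1]_{\Z}^L$. By Theorem~\ref{thm:upper}(i), for any moduli at most $B$, a list with the above accuracy for all errors bounded by $\bt$ needs at least $B^{\eps L}$ entries for some observation.

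\subsection{Selecting a Single Answer}

\begin{thm}[Blind recovery of the folding integers]\label{thm:single}
Let $B\ge B_0$, use the moduli \eqref{eq:moduli}, let $D\ge m_1$, and fix $N\in[0,D-1]_{\Z}$. Say that Algorithm~\ref{alg} succeeds if $\widehat n_i=n_i$ for every $i$ with $|e_i|\le B/4$.

(i) For every error vector with
\[
2^LD\,\Omega(\mathbf e)^2\le B^{(1-\eps)L},
\]
it succeeds with probability at least $1-\delta$.

(ii) If the errors are $\bt$-spread for some $\bt$, unknown to the algorithm, with
\[
D\,\Omega(\bt)\le B^{(1-2\eps)L},
\]
it succeeds with probability at least $1-\delta-B^{-\eps/2}$.
\end{thm}

\begin{proof}
In both cases $D\,\Omega(\mathbf e)\le K$. Let $|e_j|$ be minimal. Except with probability $\delta$, the list contains
\[
x^*=N+e_j=n_jm_j+\widetilde r_j.
\]
Assume that it does. By \eqref{eq:smallmin}, $0\le x^*<2D$. Moreover, $|u_i(x^*)|\le|e_i-e_j|\le2|e_i|$. Writing $\widehat{\mathbf u}=\mathbf u(\widehat x)$, we get
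\begin{equation}\label{eq:winner}
\Omega(\widehat{\mathbf u})\le\Omega(\mathbf u(x^*))\le2^{L-1}\Omega(\mathbf e).
\end{equation}

Suppose that $\mathbf e$ and $\widehat{\mathbf u}$ are both bounded by a vector $\bmu$ with
\begin{equation}\label{eq:common}
2D\,\Omega(\bmu)\le K.
\end{equation}
Theorem~\ref{thm:known}(i), applied with range length $2D$, gives $\widehat x+\widehat u_l=N+e_l$ for $l$ minimizing $\mu_l$. Then $|\widehat x-N|\le2\mu_l<m_1/6$ by \eqref{eq:smallmin}, and the algorithm succeeds by \eqref{eq:round}.

(i) Take $\bmu=\mathbf e\vee\widehat{\mathbf u}$. Inequality \eqref{eq:common} follows from \eqref{eq:submult} and \eqref{eq:winner}.

(ii) Call $\bl$ a \emph{profile} if its entries are powers of two in $[1,B]$, its minimum is attained at least twice, and
\[
\Omega(\bl-\mathbf 1)\le4^{L-1}\Omega(\bt).
\]
There are at most $(1+\log_2B)^L$ profiles. Say that $\bl$ \emph{fits} an observation if it has an explanation $(x,\mathbf u)$ with $0\le x<2D$ and $|u_i|<\lambda_i$ for all $i$.

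Some profile fits through $(\widehat x,\widehat{\mathbf u})$. To obtain it, let $\lambda_i$ be the least power of two above $|\widehat u_i|$, and then raise the smallest entry to the second smallest. The last step does not change $\Omega(\bl-\mathbf 1)$, so the weight condition follows from \eqref{eq:winner}.

Let $T=\lfloor B^\eps/8\rfloor\ge B^\eps/16$. For any profile, the vector $\bmu=2T\bl-\mathbf 1$ satisfies
\[
\Omega(\bmu)\le(8T)^{L-1}\Omega(\bt)\le B^{\eps(L-1)}\Omega(\bt),
\]
and therefore \eqref{eq:common}. Call the profile \emph{bad} if $T\lambda_i\le\tau_i$ for some $i$. If the profile obtained from $\widehat x$ is not bad, then $\bmu$ bounds both $\mathbf e$ and $\widehat{\mathbf u}$, and the algorithm succeeds. It remains to show that bad profiles rarely fit.

Fix a bad profile and an index $i$ with $T\lambda_i\le\tau_i$. Condition on all errors other than $e_i$. Cover $[-\tau_i,\tau_i]_{\Z}$ by at most $3(1+\tau_i)/(T\lambda_i)$ windows of $T\lambda_i$ consecutive integers. Suppose that $\bl$ fits for two possible values $v,v'$ of $e_i$ in one window, through explanations $(x,\mathbf u)$ and $(x',\mathbf u')$.

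Adding $v-v'$ to $u_i'$ turns the second explanation into an explanation of the first observation, and it is bounded by $\bmu$. Choose $l\ne i$ minimizing $\lambda_l$. Theorem~\ref{thm:known}(i) gives $x+u_l=x'+u_l'$. Hence
\[
v-v'\equiv(u_l'-u_l)+(u_i-u_i')\pmod{m_i},
\]
and the right side has absolute value below $4\lambda_i$. A window has fewer than $m_i$ elements. It therefore contains at most $8\lambda_i$ values for which $\bl$ fits.

Each value has probability at most $1/(1+\tau_i)$, so the profile fits with probability at most $24/T$. Put $\beta=\log_2B\ge\nu^3$. The probability that some bad profile fits is at most $384(1+\beta)^LB^{-\eps}$. This is at most $B^{-\eps/2}$, because
\[
9+L\log_2(1+\beta)\le L\sqrt\beta\le\eps\beta/2,
\]
where the last step uses $L/\eps\le h/3\le\sqrt\beta/2$.
\end{proof}

By Theorem~\ref{thm:upper}(ii), the exponent in part (ii) is optimal up to the term $2\eps L$, even among systems designed for a known $\bt$.

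\section{Special Cases and Connections}\label{s5}

All the cases below use the same moduli \eqref{eq:moduli}, with $B\ge B_0$ and $D\ge m_1$.

\subsection{Uniform Remainder Errors}

For $\bt=\tau\mathbf 1$ with $\tau\le B/4$, Theorem~\ref{thm:known} gives a dynamic range of at least $\lfloor B^{(1-\eps)L}/(1+\tau)^{L-1}\rfloor$. Moduli near $B$ with the common factor $4\tau+1$ and pairwise co-prime cofactors give about $B^L/(4\tau+1)^{L-1}$ \cite{WX10}. That design is closer to the upper bound at the one level $\tau$ for which it is built. However, its range cannot grow when the errors turn out to be smaller. The moduli \eqref{eq:moduli} have nearly the same exponent at every level.

\subsection{Arbitrary Errors in Some Remainders}

Suppose that $t<L$ remainders, in unknown positions, are arbitrary and that the others have errors at most $\tau<B$. Then
\[
\Omega(\mathbf e)\le B^t(1+\tau)^{L-t-1}.
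\]
This is the mixed model of \cite{XX15}, and Algorithm~\ref{alg} needs neither $t$ nor $\tau$. For $\tau=0$ and $D=B^{RL}$, the list of Theorem~\ref{thm:list} contains $N$ itself when $t\le(1-R-\eps)L$. The decoder of \cite{GSS00} reaches about $(1-\sqrt R)L$ errors for moduli of comparable size, and it applies to arbitrary pairwise co-prime moduli.

\subsection{Remainder Errors of Many Different Sizes}

The next example shows that sorting the errors into small and arbitrary ones can lose half of the exponent.

\begin{example}
Let $B$ be an $L$-th power. Let the numbers $1+\tau_i$ be
\[
1,\ B^{1/L},\ B^{2/L},\ \ldots,\ B^{(L-1)/L}
\]
in an unknown order. Then $\Omega(\bt)=B^{(L-1)/2}$. Theorem~\ref{thm:list} applies up to $D=B^{(L+1)/2-\eps L}$. For $\bt$-spread errors, Theorem~\ref{thm:single} applies up to $D=B^{(L+1)/2-2\eps L}$.

Now consider a guarantee that treats the $t$ worst remainders as arbitrary and gives the others a common bound. Put $a=L-t-1\ge0$. The common bound must be at least $B^{a/L}-1$. By Theorem~\ref{thm:upper}(i), the range length is then at most the list size times
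\[
B^{1+a-a^2/L}\le B^{1+L/4}.
\]
This holds for all moduli at most $B$ and every $t<L$, even if the order is known.
\end{example}

\section{Conclusion}\label{s6}

For sufficiently large $B$ and error bounds at most $B/4$, the best dynamic range of $L$ moduli of size at most $B$ is $B^L/\Omega(\bt)$, up to rounding and a factor $B^{\eps L}$. One explicit set of moduli attains this for all $\bt$ together. For the same moduli, a polynomial-time decoder with no information about the errors approaches the same exponent. It does so with a short list for worst-case errors and with a single answer for spread errors.

The results are asymptotic. The bit length of the moduli is polynomial in $L$ and $1/\eps$, but of high degree, and all moduli have nearly the same size. It remains open whether efficient blind decoding near the same bound is possible with much smaller moduli, or with moduli of prescribed unequal sizes.

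\end{document}
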